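# Solution Sets of Non-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arefizadeh and Nedić proved that a Variational Inequality (VI) has a solution when its natural mapping has a closed range and a nonsingular generalized Jacobian at every non-solution. In this paper, we determine which sets are the solution sets of such VIs. In every dimension $m\ge2$, a nonempty closed set occurs if and only if each of its bounded components is isolated and smoothly cellular, and each point outside the set can be joined to infinity without meeting it. Every such set, however irregular its unbounded components are, is realized by a smooth surjective mapping. We also answer the question for unconstrained VIs under the weak coupling condition. There, for $m\ge3$ and a nonzero mapping, the solution sets are exactly the points and the compact segments parallel to a vector $(\pm1,\dots,\pm1)$. A similar restriction is obtained for the quasi-Nash equilibria of weakly coupled games.

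## 1 Introduction

Variational Inequalities (VIs) describe the equilibria of games, and the shape of the solution set tells us how an equilibrium can fail to be unique. A continuous monotone VI has a convex solution set. For weakly univalent problems, a bounded solution set is connected [10, 11].

Recently, Arefizadeh and Nedić [1] obtained existence results that use no monotonicity. Their Theorem 2 shows that a continuously differentiable mapping $F:\mathbb R^m\to\mathbb R^m$ with a closed range has a zero, provided that its Jacobian is nonsingular *wherever $F\neq0$*. Their Corollary 2 extends this to the natural mapping of a constrained VI, and their Lemma 2 gives a weak coupling condition that ensures nonsingularity. Further existence results appear in [2, 3], and [3] also obtains compactness of the solution set under norm-coercivity. These hypotheses allow the Jacobian to degenerate completely at the solutions. We therefore ask which solution sets they allow.

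The closest results that we know of treat three special situations:

- a) *Small singular sets.* Church and Timourian [7] describe mappings with a zero-dimensional critical set. Li [16, Theorem 2.2] shows that, if a continuous mapping is a local homeomorphism away from one point, then this point is isolated in its level set.
- b) *Regular level sets.* Hector and Peralta-Salas [12] study which submanifolds are level sets of submersions, building on the theorem of Phillips [18].
- c) *Coercive problems.* Mountain pass arguments give uniqueness and connectedness results for coercive problems, see [14, 19].

In our question, the solution set is an arbitrary closed set, it may consist of singular points only, and there is no coercivity. The main difficulty is to construct a local diffeomorphism that tends to zero at every boundary point of such a set. The theorem of Phillips gives no control of this kind.

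The contributions of this paper are twofold. Firstly, we characterize the solution sets allowed by the closed range theorems of [1] (Theorem 3). For instance, a circle in $\mathbb R^3$ is not such a set, while a circle with a ray attached is. Secondly, we characterize the solution sets allowed by the weak coupling condition (Theorem 4) and derive a consequence for games (Corollary 2).

The proofs borrow several ideas from topology. The treatment of cellular sets is Brown's [6]. Pushing singularities to infinity is a standard device for open manifolds (cf. [18]), and our sawtooth functions are an elementary relative of the wrinkles in [9].

Section 2 collects the definitions and the standard facts that we use. Section 3 proves the characterization of solution sets. Section 4 treats weakly coupled mappings and games, and Section 5 gives concluding remarks.

## 2 Notions and Terminology

Throughout the paper, $m\ge2$, smooth means $C^\infty$, and all diffeomorphisms and local diffeomorphisms are smooth. We write $B_r(x)$ for an open ball, $Z(G)$ for the zero set of a mapping $G$, and $\mathbb S^m=\mathbb R^m\cup\{\infty\}$ for the sphere. A mapping $G$ is norm-coercive if $\|G(x)\|\to\infty$ as $\|x\|\to\infty$. A continuous norm-coercive mapping has a closed range.

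**Definition 1 (Solution Set and Natural Mapping [10]).** Let $K\subseteq\mathbb R^m$ be nonempty, closed, and convex, and let $F:\mathbb R^m\to\mathbb R^m$. The set $\mathrm{SOL}(K,F)$ consists of the points $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$. The natural mapping is $F_K^{nat}(x)=x-\Pi_K[x-F(x)]$, where $\Pi_K$ is the Euclidean projection.

We have $\mathrm{SOL}(K,F)=Z(F_K^{nat})$ by [10, Proposition 1.5.8], and $F_K^{nat}=F$ when $K=\mathbb R^m$. The next definition names the hypothesis of [1].

**Definition 2.** A continuous mapping $G:\mathbb R^m\to\mathbb R^m$ is *nonsingular off its zeros* if, for every $x\notin Z(G)$, it is Lipschitz continuous near $x$ and every matrix in Clarke's generalized Jacobian $\partial G(x)$ is nonsingular.

Here, $\partial G(x)$ is the convex hull of the limits of $\nabla G(x^k)$ along points of differentiability $x^k\to x$ [8]. The argument of [1] gives the following.

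**Lemma 1.** *If $G$ is nonsingular off its zeros and has a closed range, then $G\equiv0$ or $G$ is surjective.*

*Proof.* By Clarke's inverse mapping theorem [8], $G$ is a local homeomorphism off $Z(G)$. So $G(\mathbb R^m)\setminus\{0\}$ is both open and closed in the connected set $\mathbb R^m\setminus\{0\}$. If it is nonempty, the range is dense and closed. ∎

**Definition 3 (Smoothly Cellular Set, after [6]).** A *smooth ball* is the image of the closed unit ball of $\mathbb R^m$ under a smooth embedding. A nonempty compact set $C$ is *smoothly cellular* if every neighborhood of $C$ contains a smooth ball that has $C$ in its interior.

Nonempty compact convex sets are smoothly cellular. A smoothly cellular set is a nested intersection of smooth balls, so it is connected. If it is also a neighborhood retract, then it is a retract of a ball, and hence contractible.

A *path to infinity* is a continuous curve $\gamma:[0,\infty)\to\mathbb R^m$ with $\|\gamma(t)\|\to\infty$.

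**Definition 4 (Admissible Set).** A nonempty closed set $S\subseteq\mathbb R^m$ is *admissible* if:

- (a) every point of $\mathbb R^m\setminus S$ is the initial point of a path to infinity in $\mathbb R^m\setminus S$;
- (b) every bounded connected component of $S$ is open in $S$ and smoothly cellular.

A *tube* is a closed subset of $\mathbb R^m$ that is the image of a smooth embedding $\tau:[0,\infty)\times\mathbb R^{m-1}\to\mathbb R^m$. We use the following standard facts.

- **(F1)** (Mayer–Vietoris) If two connected open sets cover $\mathbb R^m$ or $\mathbb S^m$, their intersection is connected.
- **(F2)** (Šura-Bura) A bounded component of a closed set $S\subseteq\mathbb R^m$ has a bounded open neighborhood whose boundary misses $S$.
- **(F3)** A connected open set $X\subseteq\mathbb R^m$ stays connected when a closed discrete subset is removed. The same holds for the removal of a compact set $A$ that has an open neighborhood $N\subseteq X$ with $N\setminus A$ connected.
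- **(F4)** (Disc theorem [13, Chapter 8]) In a connected open set, any point can be moved to any other point by a compactly supported diffeomorphism. Likewise, any smooth ball can be moved onto any other smooth ball.
- **(F5)** An open set that contains a path to infinity contains a tube.

For (F5), make the path polygonal, erase its loops, and round its corners. The resulting properly embedded ray has a closed tubular neighborhood $\{(s,z)\mid s\ge0,\ \|z\|\le1\}$, and the subset where $s(1-\|z\|^2)\ge1$ is a tube.

## 3 Main Results

In this section, we prove that the solution sets in question are exactly the admissible sets. We begin with necessity. The first lemma removes the nonsmoothness by a familiar mollification argument (cf. [15]).

**Lemma 2.** *Let $G$ be nonsingular off its zeros. Then, there is a continuous mapping $\tilde G:\mathbb R^m\to\mathbb R^m$ with $\|\tilde G-G\|\le\frac12\|G\|$ that is a local diffeomorphism off $Z(G)$.*

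*Proof.* Let $\Omega=\mathbb R^m\setminus Z(G)$. On $\Omega$, the mapping $\partial G$ is upper semicontinuous with compact convex values. Hence, there is a smooth partition of unity $\{\chi_j\}_{j\ge1}$ on $\Omega$, with a locally finite family of compact supports $A_j$, such that near $A_j$ the Jacobian $\nabla G$ lies almost everywhere in a compact convex set $\mathcal M_j$ of nonsingular matrices. Let $\delta_j>0$ be the distance from $\mathcal M_j$ to the singular matrices.

Each $A_j$ meets finitely many $A_i$. So we can choose a mollification $G_j$ of $G$ such that $\|G_j-G\|\le\frac12\|G\|$ on $A_j$ and, whenever $A_i\cap A_j\ne\varnothing$,
$$\nabla G_j\in\mathcal M_i\ \text{ on }A_i,\qquad \|G_j-G\|\,\|\nabla\chi_j\|\le2^{-j-1}\delta_i\ \text{ on }A_j .$$
Set $\tilde G=\sum_j\chi_jG_j$ on $\Omega$ and $\tilde G=0$ on $Z(G)$. Then $\|\tilde G-G\|\le\frac12\|G\|$, so $\tilde G$ is continuous. On $A_i$, the matrix
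$$\nabla\tilde G=\sum_j\chi_j\nabla G_j+\sum_j(G_j-G)\nabla\chi_j^T$$
is within $\delta_i/2$ of $\mathcal M_i$, so it is nonsingular. ∎

The next lemma is the smooth version of the main step in Brown's proof of the generalized Schoenflies theorem. We repeat his argument to show that it produces smooth balls in every dimension.

**Lemma 3 (after [6]).** *Let $f:\mathbb S^m\to\mathbb S^m$ be continuous, and let $A=f^{-1}(0)$ and $A'=f^{-1}(\infty)$. If $f$ maps $\mathbb S^m\setminus(A\cup A')$ diffeomorphically onto $\mathbb R^m\setminus\{0\}$, then $A$ is smoothly cellular in $\mathbb S^m$.*

*Proof.* The range of $f$ is compact and dense, so $A$ and $A'$ are nonempty. We use the following observation twice. If $L\ne\mathbb S^m$ is compact and $N$ is a neighborhood of $p\in L$, then some diffeomorphism of $\mathbb S^m$ is the identity near $p$ and maps $L$ into $N$. Indeed, it can be taken radial in a stereographic chart that contains $L$ and is centered at $p$.

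Let $Q$ be the complement of a small open round ball whose closure misses $A\cup A'$. Then $Q$ is a smooth ball, and $f(Q)\ne\mathbb S^m$ is a neighborhood of $0$. Choose a diffeomorphism $h_1$ that is the identity near $\infty$ and satisfies $0\notin h_1(f(Q))$. The mapping $g=f^{-1}\circ h_1\circ f$ on $Q\setminus A'$ is the identity near $A'$, and we extend it to $Q$ by the identity.

The mapping $g$ sends $A$ to a single point $q$. On $Q\setminus A$, it is an injective local diffeomorphism that omits $q$. The set $g(Q)$ is a neighborhood of $q$ and misses $A$.

Let $O$ be an open set with $A\subset O\subset\operatorname{int}Q$. Then $N=g(Q)\setminus g(Q\setminus O)$ is a neighborhood of $q$. Choose a diffeomorphism $h_2$ that is the identity near $q$ and maps $g(Q)$ into $N$. The mapping $g^{-1}\circ h_2\circ g:Q\setminus A\to O\setminus A$ is the identity near $A$. Extended by the identity, it embeds $Q$ smoothly in $O$, with $A$ in the interior of the image. ∎

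We can now prove necessity.

**Theorem 1.** *Let $G$ be nonsingular off its zeros, and let $Z(G)\neq\varnothing$. Then, $Z(G)$ is admissible. If $G$ is norm-coercive, then $Z(G)$ is also connected.*

*Proof.* By Lemma 2, we may assume that $G$ is a local diffeomorphism off $Z=Z(G)$.

Let $x(t)$, $0\le t<t^*$, be a maximal solution of $\dot x=\nabla G(x)^{-1}G(x)$ in $\mathbb R^m\setminus Z$. Then $G(x(t))=e^tG(x(0))$. If $t^*=\infty$, it follows that $\|x(t)\|\to\infty$. If $t^*<\infty$, the solution eventually stays outside each compact set
$$\{x\mid \|x\|\le R,\ \|G(x)\|\ge\|G(x(0))\|\},$$
and again $\|x(t)\|\to\infty$. This proves condition (a).

Next, let $V$ be a bounded component of $\{\|G\|<\varepsilon\}$. We claim that $A=V\cap Z$ is smoothly cellular. Since $\|G\|=\varepsilon$ on the boundary of $V$, the mapping $G:V\to B_\varepsilon(0)$ is proper, and $A$ is compact and open in $Z$.

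Suppose that $\mathbb R^m\setminus A$ has a bounded component $O$. By (a), we have $O\subseteq Z$. Then $\overline O$ is a connected subset of $Z$ that meets both $A$ and $Z\setminus A$, which is impossible. Thus, $\mathbb R^m\setminus A$ is connected and, by (F1), so is $V\setminus A$.

The proper local diffeomorphism $G:V\setminus A\to B_\varepsilon(0)\setminus\{0\}$ is therefore a connected covering with a finite number $d$ of sheets. If $m\ge3$, the base is simply connected and $d=1$. If $m=2$, the covering is equivalent to the complex power $z\mapsto z^d$. In both cases, there is a diffeomorphism
$$H:V\setminus A\to B_1(0)\setminus\{0\}\qquad\text{with}\qquad\|H\|^d=\|G\|/\varepsilon .$$
Define $f=H/(1-\|H\|^2)$ on $V\setminus A$, $f=0$ on $A$, and $f=\infty$ on $\mathbb S^m\setminus V$. This mapping is continuous, and Lemma 3 proves the claim.

Let $C$ be a bounded component of $Z$. Take a neighborhood $U$ of $C$ as in (F2), and let $\varepsilon>0$ be the minimum of $\|G\|$ on the boundary of $U$. The component $V$ of $\{\|G\|<\varepsilon\}$ that contains $C$ lies in $U$. By the claim, $V\cap Z$ is smoothly cellular. In particular, it is connected, so it equals $C$. This proves condition (b).

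Finally, if $G$ is norm-coercive, then $Z$ lies in a ball. For large $\varepsilon$, this ball lies in one component of the bounded set $\{\|G\|<\varepsilon\}$, and the claim applies with $A=Z$. ∎

We turn to the converse. The plan is to build a mapping that becomes small near the prescribed set, at the price of jumps along small disjoint discs. We then shrink the discs to points, move these points into one tube, and discard the part of the tube that contains them. Three lemmas provide the required operations.

**Lemma 4 (Collapsing, after [6]).** *Let $\{C_i\}$ be a locally finite family of disjoint smoothly cellular sets in an open set $M\subseteq\mathbb R^m$, and let $O\subseteq M$ be an open set that contains them. Then, there is a proper continuous mapping $c:M\to M$ with $c(O)=O$ such that:*

- *each $c(C_i)$ is a point, and these points are distinct and form a closed discrete subset $P$ of $M$;*
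- *$c$ maps $M\setminus\bigcup_iC_i$ diffeomorphically onto $M\setminus P$.*

*Proof.* Enclose the sets $C_i$ in the interiors of disjoint smooth balls in $O$ that form a locally finite family in $M$. We take $c$ to be the identity outside these balls and to preserve each of them. So it suffices to treat one set $C$ in one ball $Q_1$.

Choose smooth balls $Q_{k+1}\subset\operatorname{int}Q_k$ with $\bigcap_kQ_k=C$. Let $c_1$ be the identity and $c_{k+1}=c_k\circ s_k$, where $s_k$ is a diffeomorphism supported in $\operatorname{int}Q_k$. We choose $s_k$ to contract $Q_{k+1}$ so strongly that $c_{k+1}(Q_{k+1})$ has diameter less than $2^{-k}$.

For $l\ge k$, we have $c_l=c_k$ off $Q_k$ and $c_l(Q_k)=c_k(Q_k)$. The sets $c_k(Q_k)$ decrease to a point $p$. Hence, $c_k$ converges uniformly to a mapping that sends $C$ to $p$ and is a diffeomorphism between their complements. ∎

**Lemma 5 (Moving Discrete Sets).** *Let $M\subseteq\mathbb R^m$ be a connected open set such that $\mathbb S^m\setminus M$ is connected. Then, every bijection between two infinite closed discrete subsets of $M$ extends to a diffeomorphism of $M$.*

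*Proof.* Let $L\subset M$ be compact, and let $O$ be the component of $\mathbb S^m\setminus L$ that contains $\mathbb S^m\setminus M$. Then $L'=\mathbb S^m\setminus O$ is compact, $L\subseteq L'\subset M$, and $M\setminus L'=M\cap O$ is connected by (F1). So there are compact sets $\varnothing=L_0\subseteq L_1\subseteq\cdots$ in $M$ such that every $M\setminus L_n$ is connected and every compact subset of $M$ lies in some $L_n$.

Write the bijection as $p_k\mapsto q_k$. By passing through a third discrete set, we may assume that the two sets are disjoint. Let $n(k)$ be the largest $n$ with $p_k,q_k\notin L_n$, so that $n(k)\to\infty$. By (F3) and (F4), there is a diffeomorphism $h_k$ with $h_k(p_k)=q_k$ whose compact support lies in $M\setminus L_{n(k)}$ and misses all $p_l,q_l$ with $l\ne k$.

These supports form a locally finite family in $M$, so each of them meets finitely many others. Hence, we can split the indices into consecutive finite blocks so that supports from non-adjacent blocks are disjoint. Let $H_n$ be the composition of the $h_k$ in the $n$-th block. It sends $p_k$ to $q_k$ for $k$ in this block, and it fixes $p_l$ and $q_l$ for all other $l$.

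The mappings $H_n$ with even $n$ have disjoint, locally finite supports, so together they define one diffeomorphism of $M$. The same holds for odd $n$. The composition of these two diffeomorphisms sends every $p_k$ to $q_k$. ∎

In what follows, we write points as $(t,y)\in\mathbb R\times\mathbb R^{m-1}$. A *cylinder* is a set $Q=[a,b]\times\overline B$, where $a<b$ and $B$ is an open ball in $\mathbb R^{m-1}$. Its *lid* is $D=\{b\}\times\overline B$. A *tooth* on $Q$ is a function
$$w(t,y)=\begin{cases}\sigma(t)\chi(y),&t<b,\\0,&t\ge b.\end{cases}$$
Here, $\sigma$ and $\chi$ are smooth, $\sigma=0$ on $(-\infty,a]$, $\sigma'>0$ on $(a,\infty)$, $\chi>0$ on $B$, and $\chi=0$ elsewhere. A tooth is smooth off the lid and vanishes outside $\operatorname{int}Q$. In $\operatorname{int}Q$, it satisfies $w>0$ and $\nabla_tw>0$.

The next lemma uses a tooth to add prescribed values to a local diffeomorphism.

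**Lemma 6 (Adding Values).** *Let $X\subseteq\mathbb R^m$ be connected and open, and let $\Delta\subset X$ be a closed round ball. Let $G:V\to X\setminus\Delta$ be a local diffeomorphism on an open neighborhood $V$ of $(t_0,y_0)$. Then, there are a cylinder $Q\subset V$ with lid $D\subset\{t=t_0\}$ and a local diffeomorphism $\tilde G:V\setminus D\to X$ that equals $G$ off $Q$ and takes every value in $\Delta$ exactly once.*

*Proof.* We may assume that $(t_0,y_0)=0$ and that $V$ is a ball on which $G$ is injective. Choose $r>0$ with $[-r,3r]\times\{\|y\|\le r\}\subset V$, and let $Q=[-r,0]\times\{\|y\|\le r\}$. Take a tooth $w$ on $Q$ with $\sigma(0)=3r$, $\chi\le1$, and $\chi(y)=1$ for $\|y\|\le r/2$.

The mapping $\Phi(t,y)=(t+w(t,y),y)$ is a local diffeomorphism off $D$. It maps $Q\setminus D$ injectively into $V$, and the image contains the closed ball $\Delta'$ with center $(2r,0)$ and radius $r/2$.

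The set $X\setminus G(Q)$ is connected by (F3), applied with $N=G(V)$. It contains the smooth balls $G(\Delta')$ and $\Delta$. By (F4), there is a diffeomorphism $\eta$ of $X$ with $\eta(G(\Delta'))=\Delta$ that is the identity near $G(Q)$.

Set $\tilde G=\eta\circ G\circ\Phi$ on $Q\setminus D$ and $\tilde G=G$ off $Q$. Near each boundary point of $Q$ outside $D$, both formulas agree with $G\circ\Phi$. So $\tilde G$ is a local diffeomorphism. On $Q\setminus D$, it is injective and its image contains $\Delta$, while off $Q$ it avoids $\Delta$. ∎

We say that a mapping $G$ defined on a subset of an open set $M$ *decays in $M$* if, for every $\delta>0$, the set $\{\|G\|\ge\delta\}$ is contained in a compact subset of $M$. A local diffeomorphism defined on all of $M$ cannot decay, since its norm has no maximum. The following theorem shows that it is enough to give up the decay on a single tube.

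**Theorem 2.** *Let $M\subseteq\mathbb R^m$ be a connected open set such that $\mathbb S^m\setminus M$ is connected. Let $T\subset M$ be a tube, and let $P\subset M\setminus T$ be closed and discrete in $M$ (possibly finite or empty). Then, there is a local diffeomorphism $G:M\to\mathbb R^m$ such that $Z(G)=P$, $G(M)\supseteq\mathbb R^m\setminus\{0\}$, and the restriction of $G$ to $M\setminus T$ decays in $M$.*

*Proof.* Let $\tau$ be an embedding that parametrizes $T$.

*Step 1: a decaying mapping with jumps.* Choose a locally finite family of cylinders $Q_j$ in $M$, $j\ge1$, and compact sets $A_j\subset\operatorname{int}Q_j$ that cover $M$. After lengthening the cylinders slightly, we may assume that their lids $D_j$ lie in distinct hyperplanes.

Let $w_j$ be a tooth on $Q_j$, scaled so that $w_j\ge j+\log(1+\|y\|)$ on $A_j$. On $M\setminus\bigcup_jD_j$, the function $g=\sum_jw_j$ is smooth and $\nabla_tg>0$. On this set, define
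$$G_0(t,y)=e^{-g(t,y)}\,(1,y).$$
This is the composition of the local diffeomorphisms $(t,y)\mapsto(g(t,y),y)$ and $(s,y)\mapsto e^{-s}(1,y)$. It has no zeros. It decays in $M$, because $\|G_0\|\le e^{-j}$ at the points of $A_j$ where it is defined.

*Step 2: creating the zeros.* For each $p\in P$, choose an open ball $V_p$ whose closure lies in the domain of $G_0$. We take these closures disjoint and locally finite in $M$. The ball $V_p$ need not contain $p$. Let $\rho_p=\sup_{V_p}\|G_0\|$. By the decay of $G_0$, only finitely many $\rho_p$ exceed any given $\delta>0$.

Apply Lemma 6 in each $V_p$, with $X=B_{2\rho_p}(0)$ and with $\Delta$ a sufficiently small closed ball about $0$. We obtain a local diffeomorphism $G_1$, defined on the complement in $M$ of a locally finite family of disjoint lids. It decays in $M$, has exactly one zero in each $V_p$, and has no other zeros.

*Step 3: moving the jumps into the tube.* The lids are compact and convex, so Lemma 4 gives a mapping $c$ that collapses them onto an infinite closed discrete set $E\subset M$. The local diffeomorphism $G_2=G_1\circ c^{-1}$ is defined on $M\setminus E$ and decays in $M$. Since $c$ is proper, the zeros $z_p$ of $G_2$, indexed by $p\in P$, form a closed discrete subset of $M$.

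By Lemma 5, there is a diffeomorphism $h$ of $M$ with
$$h(z_p)=p\quad\text{for all }p\in P,\qquad h(E)=\{\tau(k,0)\mid k=3,4,\dots\}.$$
The local diffeomorphism $G_3=G_2\circ h^{-1}$ on $M\setminus h(E)$ decays in $M$, and its zero set is $P$.

*Step 4: attaining all nonzero values.* Cover $X=\mathbb R^m\setminus\{0\}$ by closed round balls $\Delta_k\subset X$, $k\ge1$. On $(0,3)\times\mathbb R^{m-1}$, the mapping $G_3\circ\tau$ is a local diffeomorphism without zeros. Moreover, $G_3(\tau(2,y))\to0$ as $\|y\|\to\infty$.

Hence, we can choose points $(2,y_k)$ with $\|y_{k+1}\|\ge\|y_k\|+2$, and balls of radius less than $1$ about them, such that $G_3\circ\tau$ avoids $\Delta_k$ on the $k$-th ball. Apply Lemma 6 in each of these balls. The new lids lie in $\{t=2\}$, the values in $\Delta_k$ are taken in $\{t<2\}$, and no zero is created. We obtain a local diffeomorphism $G_4$ on
$$M\setminus\tau\big([2,\infty)\times\mathbb R^{m-1}\big)$$
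that equals $G_3$ off $T$, has zero set $P$, and takes every nonzero value.

*Step 5: restoring the domain.* Let $\kappa:[0,\infty)\to[0,2)$ be a diffeomorphism that is the identity on $[0,1]$. The mapping $\tau(t,y)\mapsto\tau(\kappa(t),y)$, extended by the identity off $T$, is a diffeomorphism from $M$ onto the domain of $G_4$. Its composition with $G_4$ is the required mapping $G$. ∎

We are now ready for the main theorem.

**Theorem 3.** *For $m\ge2$ and $S\subseteq\mathbb R^m$, the following statements are equivalent:*

- *(i) $S=\mathrm{SOL}(K,F)$ for some nonempty closed convex set $K$ and some mapping $F$ such that $F_K^{nat}$ has a closed range and is nonsingular off its zeros.*
- *(ii) $S=\mathrm{SOL}(\mathbb R^m,F)$ for some smooth mapping $F$ that has a closed range and satisfies $\det\nabla F(x)\ne0$ whenever $F(x)\ne0$.*
- *(iii) $S$ is admissible.*

*Proof.* Statement (ii) is a special case of (i). Statement (i) implies (iii) by Lemma 1 and Theorem 1. Assume (iii). If $S=\mathbb R^m$, we take $F\equiv0$, so let $S\ne\mathbb R^m$.

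Let $S_\infty$ be the union of the unbounded components of $S$. It is closed by condition (b). Consider a component $M$ of $\mathbb R^m\setminus S_\infty$. The set $S_\infty\cup\{\infty\}$ is connected, and it meets the closure of every other component of $\mathbb R^m\setminus S_\infty$. Hence, $\mathbb S^m\setminus M$ is connected.

The set $S\cap M$ is a union of bounded components $C_i$ of $S$. They form a locally finite family in $M$, since $S$ is closed and each $C_i$ is open in $S$. Also, $M\not\subseteq S$, since otherwise the open set $M$ would equal one compact set $C_i$. By condition (a) and (F5), there is a tube $T\subset M\setminus S$.

Apply Lemma 4 to the sets $C_i$ with $O=M\setminus T$, obtaining $c$ and $P$. Let $G$ be the mapping given by Theorem 2. Define
$$F_M=G\circ c\ \text{ on }M,\qquad F_M=0\ \text{ on }\mathbb R^m\setminus M .$$
Since $c$ is proper and preserves $M\setminus T$, the restriction of $F_M$ to $M\setminus T$ decays in $M$. Every boundary point of $M$ has a neighborhood that misses both the closed set $T$ and any given compact subset of $M$. Therefore, $F_M$ is continuous on $\mathbb R^m$. Within $M$, it vanishes exactly on $S\cap M$, is a local diffeomorphism elsewhere, and takes every nonzero value.

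Let $M_1,M_2,\dots$ be the components of $\mathbb R^m\setminus S_\infty$. Choose $\lambda_j>0$ such that $\lambda_j\|F_{M_j}\|\le2^{-j}$ on $B_j(0)$. Then $\hat F=\sum_j\lambda_jF_{M_j}$ is continuous and surjective, $Z(\hat F)=S$, and $\hat F$ is a local diffeomorphism off $S$.

It remains to gain smoothness on $S$. Let $\beta_k:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\beta_k(r)=0$ for $r\le\frac1{k+1}$ and $\beta_k(r)=1$ for $r\ge\frac1k$. The mapping $\beta_k(\|\hat F\|)\hat F$ vanishes near $S$, so it is smooth on $\mathbb R^m$. Choose $0<a_k\le2^{-k}$ such that $a_k\beta_k(\|\hat F\|)\hat F$ and its derivatives of order at most $k$ are bounded by $2^{-k}$ on $B_k(0)$. With $\phi=\sum_ka_k\beta_k$, the mapping
$$F=\phi(\|\hat F\|)\,\hat F$$
is smooth on $\mathbb R^m$.

On $(0,\infty)$, the function $\phi$ is smooth, bounded, positive, and nondecreasing. So $v\mapsto\phi(\|v\|)v$ is a diffeomorphism of $\mathbb R^m\setminus\{0\}$. Hence, $F$ is surjective, $Z(F)=S$, and $\nabla F$ is nonsingular off $S$. ∎

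**Remark.** Theorem 3 gives the following examples.

- Every nonempty closed discrete set is a solution set. So is $A\times\mathbb R$ for every nonempty closed set $A\subseteq\mathbb R^{m-1}$, such as a Cantor set.
- A round circle in $\mathbb R^3$ is not a solution set, but it becomes one when a ray is attached.
- The set $\{0\}\cup\{e_1/k\mid k\ge1\}$ is not a solution set, but it becomes one when the ray $\{-te_1\mid t\ge0\}$ is added.
- Condition (a) is stronger than the absence of bounded complementary components. The planar domain $(0,1)^2\cup\bigcup_{k\ge1}(2^{-2k-1},2^{-2k})\times(0,k)$ is unbounded, but it contains no path to infinity. So its complement is not a solution set.

As a by-product, the existence results of [1] become uniqueness results in two common situations.

**Corollary 1.**

- *(a) Let $F_K^{nat}$ be nonsingular off its zeros and norm-coercive, the latter being automatic when $K$ is compact. Then, an isolated solution of VI$(K,F)$ is its only solution.*
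- *(b) Let $F$ be real analytic and nonsingular off its zeros. Then, every bounded component of $\mathrm{SOL}(\mathbb R^m,F)$ is a point. If $F$ is also norm-coercive, there is exactly one solution.*

*Proof.* Part (a) follows from the connectedness in Theorem 1. In part (b), a bounded component $C$ is open in $Z(F)$, so it is a compact real analytic set. Such a set is triangulable [17], and its homology modulo $2$ is nonzero in degree $\dim C$ [5]. Since $C$ is a smoothly cellular neighborhood retract, it is contractible. Thus, $\dim C=0$ and $C$ is a point. The last statement follows from Lemma 1 and Theorem 1. ∎

## 4 Weakly Coupled Mappings

In this section, we consider the sufficient condition for nonsingularity proposed in [1, Lemma 2]. A continuously differentiable mapping $F$ is *weakly coupled at $x$* if
$$|\nabla_{x_i}F_i(x)|>\sum_{j\ne i}|\nabla_{x_j}F_i(x)|\qquad\text{for all }i.$$
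At such a point, we have
$$v_i=\|v\|_\infty>0\quad\Longrightarrow\quad\operatorname{sign}\langle\nabla F_i(x),v\rangle=\operatorname{sign}\nabla_{x_i}F_i(x)\ne0 .\tag{1}$$

**Definition 5 ($d$-Convex Set [4]).** A point $x$ lies *between* $a$ and $b$ if $\|a-x\|_\infty+\|x-b\|_\infty=\|a-b\|_\infty$. A set is *$d$-convex* if it contains every point that lies between two of its points.

A $d$-convex set is convex. We call a line, a ray, or a segment *diagonal* if it is parallel to a vector in $\{-1,1\}^m$, and we count a point as a diagonal segment. The next lemma belongs to the classical theory of $d$-convexity, and we include a proof for completeness.

**Lemma 7.** *For $m\ge3$, the $d$-convex sets are $\mathbb R^m$ and the convex subsets of diagonal lines. For $m=2$, they are the products of two intervals in the coordinates $x_1+x_2$ and $x_1-x_2$.*

*Proof.* For $m=2$, we have $2\|x\|_\infty=|x_1+x_2|+|x_1-x_2|$. So the points between $a$ and $b$ form the rectangle spanned by $a$ and $b$ in these coordinates, and the claim follows.

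Let $m\ge3$. Suppose that $b-a=\ell s$ with $\ell\ge0$ and $s\in\{-1,1\}^m$, and let $x$ lie between $a$ and $b$. Then $s_i(x_i-a_i)=\|x-a\|_\infty$ for all $i$, so $x$ is on the segment $[a,b]$. Thus, the listed sets are $d$-convex.

Now let $S$ be $d$-convex and not contained in a diagonal line. Since $S$ is convex, it has points $a,b$ with $|b_j-a_j|<\|b-a\|_\infty$ for some $j$. Translate their midpoint to $0$. For small $r>0$, the points $\pm2re_j$ lie between $a$ and $b$, and the cube $[-r,r]^m$ lies between these two points. So $S$ contains a cube.

Suppose that $[-r,r]^m\subseteq S$, and let $s\in\{-1,1\}^m$. For each $i$, the point $2r(s-s_ie_i)$ lies between the vertices $rs$ and $rs-2rs_ie_i$. The average of these $m$ points is $\frac{2(m-1)}m\,rs$, and $\frac{2(m-1)}m\ge\frac43$. Hence, $[-\frac43r,\frac43r]^m\subseteq S$. By iteration, $S=\mathbb R^m$. ∎

The following lemma connects weak coupling with $d$-convexity. It does not restrict the signs of the diagonal entries of the Jacobian.

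**Lemma 8.** *If $F:\mathbb R^m\to\mathbb R^m$ is continuously differentiable and weakly coupled off $Z(F)$, then $Z(F)$ is $d$-convex.*

*Proof.* Suppose that $x\notin Z(F)$ lies between $a,b\in Z(F)$. After exchanging $a$ and $b$ if necessary, choose $i$ with $b_i-a_i=\|b-a\|_\infty$. Then
$$x_i-a_i=\|x-a\|_\infty>0,\qquad b_i-x_i=\|b-x\|_\infty>0 .$$
On the broken line from $a$ through $x$ to $b$, let $a'$ be the last zero of $F$ before $x$ and $b'$ the first zero after $x$. On the open arc from $a'$ to $b'$, the derivative $\nabla_{x_i}F_i$ has a constant sign. By (1), $F_i$ is strictly monotone along this arc. This contradicts $F_i(a')=F_i(b')=0$. ∎

We obtain the counterpart of Theorem 3.

**Theorem 4.** *For $m\ge2$ and $S\subsetneq\mathbb R^m$, the following statements are equivalent:*

- *(i) $S=\mathrm{SOL}(\mathbb R^m,F)$ for some continuously differentiable mapping $F$ that has a closed range and is weakly coupled wherever $F\ne0$.*
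- *(ii) The same holds with a smooth norm-coercive mapping $F$.*
- *(iii) $S$ is a compact diagonal segment, or $m=2$ and $S$ is a compact rectangle with diagonal sides.*

*Proof.* Clearly, (ii) implies (i). Assume (i). By Lemma 1, $F$ is surjective, so $S\neq\varnothing$. By Lemmas 7 and 8, it suffices to show that $S$ is bounded. Suppose that it is not.

If $m=2$ and $S$ contains a diagonal line, then every line parallel to $e_2$ meets $S$. By (1), we have $F_2\ne0$ off $S$. So $F$ omits the value $(1,0)$, a contradiction.

In all other cases, Lemma 7 shows that $\mathbb R^m\setminus S$ is connected and that $S$ contains a diagonal ray. After changing the signs of some variables and of some components of $F$, we may assume that the ray has direction $(1,\dots,1)$ and that $\nabla_{x_i}F_i>0$ off $S$ for all $i$. Given $x\notin S$, choose $z$ on the ray such that $v=z-x$ has positive entries, and choose $i$ with $v_i=\|v\|_\infty$. By (1), $F_i$ strictly increases from $x$ in the direction $v$ until $S$ is reached. Hence, $F_i(x)<0$. So $F$ omits the value $(1,\dots,1)$, again a contradiction. This proves (iii).

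Assume (iii), and translate $S$ so that $0\in S$. The set $S$ is compact and $d$-convex. Let $\psi:\mathbb R\to\mathbb R$ be smooth and unbounded, with $\psi=0$ on $(-\infty,0]$ and $\psi'>0$ on $(0,\infty)$. Fix $i$, write $\hat x$ for $x$ with its $i$-th entry deleted, and set
$$\mu_i(f)=\nabla_{x_i}f-\sum_{j\ne i}|\nabla_{x_j}f| .$$

Let $p\notin S$. There are no $a,b\in S$ with $p_i-a_i\ge\|\hat p-\hat a\|_\infty$ and $b_i-p_i\ge\|\hat b-\hat p\|_\infty$, since $p$ would lie between them. Hence, for some $\theta\in\{-1,1\}$,
$$\theta(z_i-p_i)<\|\hat z-\hat p\|_\infty\qquad\text{for all }z\in S .$$
The smooth function
$$\rho(u)=(1-\delta)\,\delta^2\log\sum_j\big(e^{u_j/\delta^2}+e^{-u_j/\delta^2}\big)-\delta$$
satisfies $\|\nabla\rho\|_1\le1-\delta$ and tends to $\|u\|_\infty$ locally uniformly as $\delta\downarrow0$. For small $\delta$, we thus have $\rho(0)<0$ and $\theta(z_i-p_i)<\rho(\hat z-\hat p)$ for all $z\in S$. Therefore, the function
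$$f_p(x)=\theta\,\psi\big(\theta(x_i-p_i)-\rho(\hat x-\hat p)\big)$$
vanishes on $S$. It satisfies $\mu_i(f_p)\ge0$ everywhere, with strict inequality in a neighborhood of $p$.

Countably many of these neighborhoods cover $\mathbb R^m\setminus S$. Sum the corresponding functions with positive coefficients so small that the series and all its derivatives converge locally uniformly. Since $\mu_i$ is superadditive, we obtain a smooth function $g_i$ with $g_i=0$ on $S$, $\mu_i(g_i)\ge0$ everywhere, and $\mu_i(g_i)>0$ off $S$.

Choose $R$ with $S\subseteq[-R,R]^m$, and define
$$F_i(x)=g_i(x)+\psi(x_i-R)-\psi(-x_i-R),\qquad i=1,\dots,m .$$
Then $F$ vanishes on $S$ and is weakly coupled off $S$. Let $x\notin S$, and choose $i$ with $|x_i|=\|x\|_\infty$. The function $\operatorname{sign}(x_i)\,g_i$ is nondecreasing along the segment from $0$ to $x$, and it strictly increases near $x$. Hence,
$$\operatorname{sign}(x_i)\,F_i(x)>\psi(\|x\|_\infty-R)\ge0 .$$
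So $Z(F)=S$ and $F$ is norm-coercive. ∎

Finally, consider a game in which player $i$ chooses $x_i$ in a closed interval $K_i$ of positive length and has a twice continuously differentiable cost $J_i$. Its quasi-Nash equilibria form the set $\mathrm{SOL}(K,F)$, where $K=\prod_iK_i$ and $F_i=\nabla_{x_i}J_i$.

**Corollary 2.** *Let there be $m\ge3$ players. Assume that, at every point of $K$ that is not a quasi-Nash equilibrium, $F$ is weakly coupled and $\nabla_{x_i}F_i>0$ for all $i$. Then, $\mathrm{SOL}(K,F)$ is either all of $K$ or a convex subset of a diagonal line.*

*Proof.* Let $S=\mathrm{SOL}(K,F)$, which is closed. Suppose that $x\in K\setminus S$ lies between two points of $S$. As in Lemma 8, we find $i$ and $a',b'\in S$ with $a'_i<b'_i$ and $F_i(a')<F_i(b')$. However, player $i$ can increase the action at $a'$ and decrease it at $b'$, so $F_i(a')\ge0\ge F_i(b')$. This contradiction shows that $S$ contains every point of $K$ between two of its points. In particular, $S$ is convex.

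Suppose that $S$ is not contained in a diagonal line, and choose $a,b\in S$ such that $[a,b]$ is not diagonal. Perturb their midpoint slightly in the coordinates where $a_j=b_j$. This gives a point of $\operatorname{int}K$ between $a$ and $b$, so $S\cap\operatorname{int}K\ne\varnothing$.

For any $z\in S\cap\operatorname{int}K$, the cone $\bigcup_{\lambda>0}\lambda(S-z)$ is $d$-convex, because any three points can be scaled into $K-z$. This cone contains $a-z$ and $b-z$, so it equals $\mathbb R^m$ by Lemma 7. Hence, $z\in\operatorname{int}S$. Thus, $S\cap\operatorname{int}K$ is nonempty, open, and closed in $\operatorname{int}K$, which implies that $S=K$. ∎

In other words, unless every action profile is an equilibrium, all players move by the same distance between any two equilibria.

## 5 Conclusions

We characterized the solution sets of VIs whose natural mapping has a closed range and is nonsingular at the non-solutions. The bounded components must be isolated and smoothly cellular. The only other restriction is that every non-solution can be joined to infinity through non-solutions. Under weak coupling in dimension at least three, only points and compact diagonal segments remain for a nonzero unconstrained mapping. In Theorem 3, the constraint set is allowed to vary. We have not determined which admissible sets occur for a prescribed set $K\ne\mathbb R^m$.
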